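\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand*{\reals}{\mathbb{R}}
\newcommand*{\F}{\mathbb{F}}
\newcommand*{\bs}[1]{\boldsymbol{#1}}
\newcommand*{\relu}{\mathit{relu}}
\newcommand*{\emb}{\mathit{emb}}
\newcommand*{\out}{\mathit{out}}
\newcommand*{\gate}{\mathit{gate}}
\newcommand*{\inc}{\mathit{inc}}
\newcommand*{\pLTLf}{\textnormal{\textsc{pLTL}}_f}
\newcommand*{\uLTLf}{\textnormal{\textsc{un-pLTL}}_f}
\newcommand*{\yesterday}{\mathop{\mathtt{Y}}}
\newcommand*{\previously}{\mathop{\mathtt{P}}}
\newcommand*{\since}{\mathbin{\mathtt{S}}}
\newcommand*{\backhash}{\overleftarrow{\#}}
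\newcommand*{\MOD}{\mathtt{MOD}}
\newcommand*{\nd}{\mathrm{nd}}
\newcommand*{\Sub}{\mathrm{Sub}}

\title{On the Expressiveness of State Space Models\\ via One Repeated Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Alsmann, Noori and Lange that state space models (SSM) with diagonal gates evaluate all formulas of pure-past linear temporal logic, over fixed precision without counting and over logarithmic precision with counting. Every connective becomes a scalar recurrence followed by a threshold test. This includes the \emph{yesterday}-operator, which needs no decoding of digits once its threshold may depend on the current input. The whole model is one layer, repeated. The proof is self-contained, accounts for rounding, and retains the original bounds on depth and dimension. It also yields the known lower bounds for time-invariant and mixed SSM.
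\end{abstract}

\section{Introduction}

State space models (SSM) process a sequence by alternating linear recurrences with position-wise neural networks. Temporal logic has proved to be a good yardstick for what they can compute. \citet{anl26} showed that SSM with diagonal gates recognise every language of pure-past linear temporal logic ($\pLTLf$) over fixed precision, and every language of its counting extension over log-precision. Their translation spends one layer per level of nesting and essentially one dimension per subformula. In this paper, we give a simpler proof of this theorem, including both bounds.

Most of the work in the original proof goes into two tasks. The first is the \emph{yesterday}-operator: the history of a subformula is stored in the digits of a number, and a dedicated network extracts one of them. The second is assembly: a layer is built for each subformula so as to preserve all other coordinates, and these layers are then grouped by depth and merged.

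Both tasks can be avoided. The output network of a layer sees the current input, so it can compare the hidden state with a threshold that moves with the input. This turns \emph{yesterday} into a threshold test like every other connective, and a single invariant proves the test correct under rounding. Nor do the subformulas have to be scheduled. One layer recomputes all of them at once, and each repetition of it gets one more level of the formula right.

\subparagraph{Related Work.}
\citet{sarrof24} first showed that diagonal SSM capture the star-free languages, which are the languages of $\pLTLf$. They use a model with normalised layer outputs, and their proof relies on the Krohn--Rhodes theorem. The gate $\frac14$ for remembering the previous input is theirs. Direct translations from temporal logic were given by \citet{al25} and \citet{anl26}. From the latter we keep the use of one coordinate per subformula, the recurrences for \emph{since}, \emph{previously} and counting, and the permutation gate for modular predicates. Later work takes the algebraic route again: \citet{nowak26} analyse recurrent models, including diagonal SSM, through wreath products, and \citet{petty26} use Krohn--Rhodes decompositions to solve aperiodic word problems with Gated DeltaNet.

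Repeating one layer that updates all subformulas simultaneously is a known technique for graph neural networks. We borrow it from the translation of graded modal logic by \citet{barcelo20}.

\section{Fundamentals}

We work in the setting of \citet{anl26}. Words are non-empty, since acceptance is read at the last position. We write $\bs{x}(i)$ for coordinate $i$ of a vector $\bs{x}$, and $[E]\in\{0,1\}$ for the truth value of a statement $E$.

\subparagraph{State Space Models.}
A \emph{layer} of dimension $d$ has an initial state $\bs{h}_0\in\reals^d$ and maps a sequence $\bs{x}_1\cdots\bs{x}_n$ over $\reals^d$ to the sequence $\bs{z}_1\cdots\bs{z}_n$ over $\reals^d$ given by
\[
\bs{h}_t=\gate(\bs{x}_t)\cdot\bs{h}_{t-1}+\inc(\bs{x}_t),
\qquad
\bs{z}_t=N(\bs{h}_t,\bs{x}_t).
\]
Here $\gate(\bs{x})$ is a $d\times d$ matrix, $\inc(\bs{x})$ is a vector, and $N$ is a feedforward neural network (FNN) with activation $\relu(v)=\max(0,v)$. An \emph{SSM} embeds each letter by a map $\emb\colon\Sigma\to\reals^d$, passes the result through a stack of layers, and accepts if a further FNN $\out$ maps the last output vector to $1$.

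A layer is \emph{diagonal} if its gates are diagonal matrices with non-negative entries, and \emph{time-invariant} if $\gate$ is constant. An SSM has either property if all its layers do. It is \emph{mixed} if each layer has one of the two.

\subparagraph{Arithmetics.}
An arithmetic consists of a finite set $\F\subseteq\reals$ and a non-decreasing rounding map $\reals\to\F$ that fixes $\F$. In particular, overflows saturate. Each addition and multiplication is rounded, and longer sums are evaluated in an arbitrary fixed order.

For \emph{fixed precision}, $\F$ is independent of the word length $n$. Our construction works for every $\F$ that contains $\frac14$ and the integers from $-12$ to $12$. For \emph{log-precision}, $O(\log n)$ bits are available. We use them to represent, in addition, all integers of absolute value at most $Cn$, for a constant $C$ that depends only on the formula.

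\subparagraph{Linear Temporal Logic over Finite Traces.}
Formulas of $\pLTLf$ are built from a finite set $\mathcal{P}$ of propositions using $\neg$, $\land$, \emph{yesterday} $\yesterday$, \emph{previously} $\previously$ and \emph{since} $\since$. They are evaluated at the positions $t$ of a word $\sigma=\sigma_1\cdots\sigma_n$ over $\Sigma=2^{\mathcal{P}}$. A proposition $p$ holds at $t$ if $p\in\sigma_t$, the Boolean connectives have their usual meaning, and
\begin{alignat*}{2}
\sigma,t&\models\yesterday\alpha &&\iff t>1\text{ and }\alpha\text{ holds at }t-1,\\
\sigma,t&\models\previously\beta &&\iff \beta\text{ holds at some }k\le t,\\
\sigma,t&\models\alpha\since\beta &&\iff \beta\text{ holds at some }k\le t\text{ and }\alpha\text{ holds at }k+1,\dots,t.
\end{alignat*}
The language $L(\varphi)$ consists of the words that satisfy $\varphi$ at their last position. The fragment without $\since$ is called $\uLTLf$. We write $\Sub(\varphi)$ for the set of subformulas of $\varphi$ and $|\varphi|$ for its size.

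\subparagraph{Counting Extensions and Modular Predicates.}
The suffix $[\backhash]$ allows formulas $\sum_j a_j\backhash\alpha_j\sim c$ with integers $a_j,c$ and ${\sim}\in\{<,\le,=,\ge,>\}$. At position $t$, the term $\backhash\alpha_j$ is the number of positions $k\le t$ where $\alpha_j$ holds. The immediate subformulas of such a formula are the $\alpha_j$. By changing signs and shifting $c$ by one, we may assume that $\sim$ is $\ge$ or $=$. The suffix $[\MOD]$ allows atoms $\MOD^m_r$ for $m>1$ and $0\le r<m$, which hold at $t$ if $t\equiv r\pmod m$.

\section{Results}

\subparagraph{Diagonal SSM.}
Theorem~\ref{thm:main} is the main theorem of \citet{anl26}. It comprises their lower bounds for fixed precision and log-precision (Theorems~1 and~4 there) and the quantitative statement behind both (Theorem~10 there). Our construction has the further property that all layers share their weights and have output networks of depth two.

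\subparagraph{Time-Invariant and Mixed SSM.}
Only \emph{since} receives an input-dependent gate. The same construction therefore gives Corollary~\ref{cor:ti} and, with one more layer for modular predicates, Theorem~\ref{thm:mod}. These cover the remaining lower bounds for SSM in \citet[Corollaries~5 and~8, Theorems~7 and~14]{anl26}.

\section{Expressive Power of Diagonal SSM}
\label{sec:diagonal}

\begin{definition}
The \emph{nesting depth} $\nd(\psi)$ is $0$ if $\psi$ is an atom, and otherwise one more than the largest nesting depth of an immediate subformula. An SSM \emph{evaluates} $\varphi$ if it recognises $L(\varphi)$ and has a coordinate for each $\psi\in\Sub(\varphi)$ whose value after all layers is $[\sigma,t\models\psi]$, for every word $\sigma$ and position $t$.
\end{definition}

\begin{theorem}[\citealp{anl26}]
\label{thm:main}
Every $\pLTLf[\backhash]$ formula $\varphi$ is evaluated by a diagonal SSM with $\nd(\varphi)$ layers and dimension at most $|\varphi|$, working over log-precision. If $\varphi$ is in $\pLTLf$, fixed precision suffices.
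\end{theorem}

We define a single layer $l_\varphi$ whose coordinates are the subformulas of $\varphi$. Coordinate $\psi$ starts at $\bs{h}_0(\psi)=0$ and computes
\begin{equation}
\label{eq:cell}
\bs{h}_t(\psi)=g\cdot\bs{h}_{t-1}(\psi)+u,
\qquad
\bs{z}_t(\psi)=\relu\bigl(1-\relu(\theta-\bs{h}_t(\psi))\bigr),
\end{equation}
where $g$, $u$ and $\theta$ are the following affine functions of the current input $\bs{x}=\bs{x}_t$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
$\psi$ & gate $g$ & increment $u$ & threshold $\theta$\\
\midrule
$p$ & $0$ & $\bs{x}(p)$ & $1$\\
$\neg\alpha$ & $0$ & $1-\bs{x}(\alpha)$ & $1$\\
$\alpha\land\beta$ & $0$ & $\bs{x}(\alpha)+\bs{x}(\beta)$ & $2$\\
$\alpha\since\beta$ & $\bs{x}(\alpha)$ & $\bs{x}(\beta)$ & $1$\\
$\previously\beta$ & $1$ & $\bs{x}(\beta)$ & $1$\\
$\yesterday\alpha$ & $1/4$ & $8\,\bs{x}(\alpha)$ & $8\,\bs{x}(\alpha)+2$\\
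$\sum_j a_j\backhash\alpha_j\sim c$ & $1$ & $\sum_j a_j\,\bs{x}(\alpha_j)$ & $c$\\
\bottomrule
\end{tabular}
\end{center}
If $\sim$ is $=$, we also subtract $\relu(\bs{h}_t(\psi)-\theta)$ inside the outer $\relu$. In either case the output is an FNN of depth two in $(\bs{h}_t,\bs{x}_t)$.

A sequence of Boolean input vectors can be read as a word whose propositions are the subformulas of $\varphi$. Let $\psi^\circ$ be $\psi$ with its immediate subformulas regarded as such propositions, and let $p^\circ=p$. The next lemma says that $l_\varphi$ applies the outermost connective of every subformula once.

\begin{lemma}
\label{lem:layer}
On every sequence $w=\bs{x}_1\cdots\bs{x}_n$ over $\{0,1\}^{\Sub(\varphi)}$, the layer $l_\varphi$ outputs $\bs{z}_t(\psi)=[w,t\models\psi^\circ]$ for all $t$ and $\psi$. This holds over log-precision, and over fixed precision if $\varphi$ is in $\pLTLf$.
\end{lemma}

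\begin{proof}
Fix $\psi$ and write $h_t=\bs{h}_t(\psi)$. The rounded value of $\theta-h$ is non-increasing in $h$, and it is exact at $h=\theta$ and $h=\theta-1$. So the output in \eqref{eq:cell} is $1$ if $h_t\ge\theta$, and $0$ if $h_t\le\theta-1$. We show that the former happens when $\psi^\circ$ holds at $t$, and the latter when it does not. Equalities are checked directly in Case~4.

\textbf{Case 1: $p$, $\neg\alpha$, $\alpha\land\beta$.} Here $h_t=u$, and the claim can be read off the table.

\textbf{Case 2: $\alpha\since\beta$, $\previously\beta$.} Rounding fixes $0$ and keeps values $\ge1$ at least $1$. By induction, each $h_t$ is therefore either $0$ or at least $1$, and
\[
h_t\ge1\iff \bs{x}_t(\beta)=1\ \text{ or }\ \bigl(\bs{x}_t(\alpha)=1\text{ and }h_{t-1}\ge1\bigr).
\]
The truth value of $\alpha\since\beta$, taken to be false at $t=0$, obeys the same recursion. For $\previously\beta$, replace $\bs{x}_t(\alpha)$ by $1$.

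\textbf{Case 3: $\yesterday\alpha$.} Put $b_t=\bs{x}_t(\alpha)$ and $b_0=0$. We claim that for $t\ge1$,
\begin{equation}
\label{eq:inv}
8b_t+2b_{t-1}\ \le\ h_t\ \le\ 8b_t+2b_{t-1}+1.
\end{equation}
Indeed, $8b_{t-1}\le h_{t-1}\le 8b_{t-1}+4$, by $h_0=0$ or by \eqref{eq:inv} for $t-1$. The rounded update $h\mapsto\frac14h+8b_t$ is non-decreasing, and it sends these two bounds exactly to the two bounds in \eqref{eq:inv}. As $\theta=8b_t+2$, we get $h_t\ge\theta$ if $b_{t-1}=1$, and $h_t\le\theta-1$ if $b_{t-1}=0$.

\textbf{Case 4: $\sum_j a_j\backhash\alpha_j\sim c$.} All values in this coordinate are integers of absolute value $O(n)$, so log-precision computes them exactly. Thus $h_t=\sum_j a_j\sum_{k\le t}\bs{x}_k(\alpha_j)$ is the left-hand side of the comparison. This settles $\ge$. For $=$, the output is $\relu(1-|h_t-c|)=[h_t=c]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
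Let $\emb$ write the truth values of the propositions into their coordinates and $0$ into all others. Stack $\nd(\varphi)$ copies of $l_\varphi$, and let $\out$ return coordinate $\varphi$. By Lemma~\ref{lem:layer}, every copy receives Boolean inputs. In particular, its gates are non-negative.

We show by induction that after $k$ copies, every coordinate $\psi$ with $\nd(\psi)\le k$ is correct, that is, equal to $[\sigma,t\models\psi]$ at all positions $t$. The propositions are correct at the start, and each copy preserves them. If $1\le\nd(\psi)\le k+1$, then the immediate subformulas of $\psi$ are correct after $k$ copies, so $\psi$ is correct after $k+1$ copies by Lemma~\ref{lem:layer}. Taking $k=\nd(\varphi)$ proves the theorem.
\end{proof}

\citet{anl26} use dimension $|\mathcal{P}|+|\varphi|+1$ and linear rather than affine gates and increments. To obtain exactly this format, add a coordinate for a proposition that is always true and pad with zeros.

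\begin{example}
Let $\alpha$ take the values $1,1,0,0$. Without rounding, the coordinate $\yesterday\alpha$ passes through the states $8,10,\frac52,\frac58$, while its thresholds are $10,10,2,2$. The outputs are $0,1,1,0$.
\end{example}

\section{Expressive Power of Time-Invariant SSM}

In the table defining $l_\varphi$, every gate is constant except the one for \emph{since}.

\begin{corollary}
\label{cor:ti}
For formulas of $\uLTLf[\backhash]$, the SSM of Theorem~\ref{thm:main} is time-invariant as well as diagonal.
\end{corollary}

Modular predicates can be treated as propositions that an initial layer supplies. For this layer we use the cyclic shift of \citet{anl26}, once per modulus.

\begin{theorem}
\label{thm:mod}
Let $\varphi$ be a $\pLTLf[\backhash,\MOD]$ formula and $M$ its set of moduli. Then $\varphi$ is evaluated by a mixed SSM with $\nd(\varphi)+1$ layers and dimension at most $|\varphi|+\sum_{m\in M}m$, working over log-precision. The SSM is time-invariant if $\varphi$ has no $\since$, and fixed precision suffices if $\varphi$ has no $\backhash$.
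\end{theorem}

\begin{proof}
Give every $\MOD^m_r$ with $m\in M$ and $0\le r<m$ a coordinate, which $\emb$ sets to $0$ and $l_\varphi$ treats as a proposition. Insert a first layer with
\[
\bs{h}_0(\MOD^m_r)=[r=0],
\qquad
\bs{h}_t(\MOD^m_r)=\bs{h}_{t-1}\bigl(\MOD^m_{(r-1)\bmod m}\bigr),
\]
with $\bs{h}_t(\psi)=\bs{x}_t(\psi)$ in all other coordinates, and with output $\bs{z}_t=\bs{h}_t$. Its gate is constant, all its values are $0$ or $1$, and $\bs{z}_t(\MOD^m_r)=[t\equiv r\pmod m]$. All atoms are now correct, so the induction in the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Comparison to Earlier Proofs}

The algebraic proofs of \citet{sarrof24} and \citet{petty26} rest on the Krohn--Rhodes theorem, and this method does not extend to the non-regular languages of $\pLTLf[\backhash]$. The closest proof is that of \citet[Appendix~A.2]{anl26}, which also proceeds connective by connective. Three of its components are no longer needed.

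\subparagraph{Decoding.}
Their Lemma~11 recovers the previous bit from the hidden state alone. That bit is not a monotone function of the state: it reads $0,1,0,1$ on four consecutive intervals. The proof expands the state into digits, bounds a geometric tail, separates the intervals, widens them to allow for rounding, and appeals to the representation of piecewise linear functions by FNN. With the current bit in the threshold, one comparison is enough. Invariant~\eqref{eq:inv} replaces the whole lemma and is proved directly for the rounded computation.

\subparagraph{Gadgets.}
Their Lemmas~9 and~12 provide and use several output networks: the identity, five comparisons, a minimum and the decoder. Here the test in \eqref{eq:cell} serves all connectives, with one additional node for equalities.

\subparagraph{Assembly.}
Their proof of Theorem~10 partitions the subformulas by depth. Within each class it combines the matrices and composes the output networks, which requires each of these to leave all other coordinates intact. The layer $l_\varphi$ is defined coordinate by coordinate and overwrites everything, so there is nothing to merge or to protect. A coordinate that has become correct stays correct because it is recomputed from correct arguments.

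\section{Outlook}

The lower bounds of \citet{anl26} for SSM all follow from one table of recurrences and a cyclic shift. Since further copies of $l_\varphi$ change nothing, they also hold for looped models that run this layer at least $\nd(\varphi)$ times. Any further connective that is a threshold test on a scalar recurrence can be added as a row of the table, and it would be interesting to classify these connectives. Appendix~\ref{app:integer} shows that even the fraction $\frac14$ can be avoided, at the price of time-invariance and a factor of two in the dimension. We have not addressed the negative results of \citet{anl26} or their conjecture on time-invariant SSM.

\appendix
\section{Appendix}

\subsection{A Variant of Section~\ref{sec:diagonal} without Fractions}
\label{app:integer}

This variant is not used in the proofs above.

\begin{corollary}
Every $\pLTLf$ formula $\varphi$ is evaluated over $\F=\{-2,-1,0,1,2\}$ by a diagonal SSM with gate values in $\{0,1\}$, $\nd(\varphi)$ layers and dimension at most $2|\varphi|$.
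\end{corollary}

\begin{proof}
Cases~1 and~2 of Lemma~\ref{lem:layer} hold in this arithmetic. For $\yesterday\alpha$, with $b_t$ as in Case~3, use two coordinates that measure the current run of ones and of zeros:
\[
r_0=0,\quad r_t=b_t\,r_{t-1}+b_t,
\qquad\qquad
s_0=1,\quad s_t=(1-b_t)\,s_{t-1}+(1-b_t).
\]
For all $t\ge0$ we have $r_t\ge1$ iff $b_t=1$, and $s_t\ge1$ iff $b_t=0$. Both counters are non-negative and saturate at $2$. Hence, for $t\ge1$, the pair $(r_t,s_t)$ equals $(1+b_{t-1},0)$ if $b_t=1$, and $(0,2-b_{t-1})$ if $b_t=0$. In both cases
\[
\relu\bigl(1-\relu(2b_t-r_t)-\relu(s_t-1)\bigr)=b_{t-1},
\]
and no intermediate value of this expression leaves $\F$. Output it in coordinate $\yesterday\alpha$, and output $0$ in the extra coordinate. The proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\end{document}
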